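\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\lst}{\le_{\mathrm{st}}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}
\newcommand{\licx}{\le_{\mathrm{icx}}}
\newcommand{\llr}{\le_{\mathrm{lr}}}

\begin{document}

\title{An extremal property of Laplace jumps\\ for the exit time of the Lindley process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the first exit time from $[0,h]$ of a Lindley process whose jumps have an even
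log-concave density. Among such jumps with a given variance, Laplace jumps are the only ones that
maximize the mean exit time, for every $h>0$ and every starting point. For the process started at
$0$ they maximize the exit time in the increasing convex order, and hence maximize all its moments.
If the value of the density at the origin is fixed instead of the variance, they minimize the same
exit time in the usual stochastic order. The maximality at fixed variance fails without symmetry,
without log-concavity, and in the presence of any nonzero drift.
\end{abstract}

\section{Introduction}

The time that a random walk needs to leave an interval has been studied since the gambler's ruin
problem. When the jumps have a density, the walk overshoots the boundary by an amount that depends
on its past, and closed formulae become rare. One then has to choose between asymptotic results,
valid for many jump distributions, and exact results, valid for a few. Exponential tails make exact
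computations possible, because the overshoot has no memory.

This paper concerns the Lindley process \cite{Lindley}
\begin{equation}\label{Lindley}
W_n=\max(0,W_{n-1}+Z_n),\qquad W_0=x\ge 0,
\end{equation}
with independent and identically distributed jumps $Z_n$. It describes the waiting times in a single
server queue, and its first exit time (FET) from $[0,h]$ is the run length of Page's CUSUM procedure
\cite{Page}. Gan \cite{Gan} determined the FET distribution for shifted exponential jumps. Lucrezia,
Sacerdote and Zucca \cite{LSZ} obtained recursive formulae for it when the jumps are Laplace
distributed, and examined how it changes with the location and the scale. We ask what the Laplace
case says about other jump distributions. Is it only a computable example, or does it bound the FET
for a whole class of jumps?

For general jumps there are Siegmund's corrected diffusion approximations \cite{Siegmund}, which
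apply for large $h$, and Lorden's bound on the overshoot \cite{Lorden}, which requires a positive
drift. For symmetric walks, Klinger, Voituriez and B\'enichou \cite{KVB} derived the large $h$
behaviour of the probability of crossing the interval from one end to the other, and Antal and Redner
\cite{AR} studied uniform jumps. The usual comparison theorems for queues \cite{MS} assume that the
jumps are ordered, for instance in the convex order. Two different distributions with equal variance
are never ordered in that way.

The closest earlier result concerns positive jumps. If these have an increasing failure rate, the
number of renewals in $[0,h]$ is smaller, in the increasing convex order, than for exponential jumps
with the same mean; see Barlow and Proschan \cite{BP} and \cite[Chapter 9]{Ross}. There the paths are
monotone. For a single log-concave variable, the exponential and Laplace distributions are extremal
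in several moment inequalities \cite{BMP,MRTT}, and sharp tail bounds have been found recently
\cite{Pinelis,GZ}. We know of no corresponding result for the exit time of a walk that moves in both
directions.

Here we take jumps with an even log-concave density. This class includes the Gaussian, logistic and
uniform distributions. If the variance is $2\sigma^2$, we prove that the FET $N_x$ from the starting
point $x\in[0,h]$ satisfies
\[
\E N_x\le \frac{(h+2\sigma)^2-x(x+2\sigma)}{2\sigma^2}
\]
for every $h>0$, with equality only for Laplace jumps. For $x=0$ we compare the whole distributions.
The FET is smaller, in the increasing convex order, than for Laplace jumps with the same variance,
and it is stochastically larger than for Laplace jumps with the same density at the origin. Thus the
zero drift distribution computed in \cite{LSZ} gives sharp bounds on both sides for the entire class.

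Section \ref{sec:process} fixes the notation. The results on the mean and on the distribution of the
FET are stated in Sections \ref{sec:mean} and \ref{sec:law}, and are proved in Sections
\ref{sec:proofmean} and \ref{sec:prooflaw}. Section \ref{sec:sens} gives examples and shows what
happens when the assumptions are relaxed.

\section{Lindley process with symmetric log-concave increments}\label{sec:process}

Let $Z,Z_1,Z_2,\dots$ be independent with density $f$. Unless otherwise stated we assume that
\begin{equation}\label{LC}
f\ \text{is even and log-concave.}
\end{equation}
We use the version of $f$ that is positive and continuous on an open interval $(-c,c)$, with
$0<c\le\infty$, and vanishes elsewhere. We attach four lengths to $f$:
\begin{equation}\label{scales}
\sigma=\sqrt{\E Z^2/2},\qquad \sigma_0=\frac1{2f(0)},\qquad m=\E|Z|,\qquad \kappa=\frac{\sigma^2}{m}.
\end{equation}
For a Laplace density $e^{-|t|/s}/(2s)$ all four are equal to $s$.

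Let $S_0=0$ and $S_n=Z_1+\dots+Z_n$. The process \eqref{Lindley} started at $x$ is
\begin{equation}\label{Skorokhod}
W^x_n=S_n+\max\Big(x,-\min_{0\le k\le n}S_k\Big).
\end{equation}
For $0\le x\le h$ its FET is
\[
N_x(h)=\min\{n\ge1: W_n^x>h\}.
\]
For $h>0$, writing $W^x_n\ge h$ as in \cite{LSZ} gives almost surely the same variable. We also need
the exit time of the free walk started at one end of the interval, and the first time its range
exceeds $h$:
\[
\tau(h)=\min\{n\ge1:S_n\notin[0,h]\},\qquad
T(h)=\min\Big\{n\ge1:\max_{0\le k\le n}S_k-\min_{0\le k\le n}S_k>h\Big\}.
\]
The three times are pathwise nondecreasing in $h$. Their tails are geometrically bounded, because a
long enough run of jumps larger than a fixed small number forces an exit.

\begin{notation}
A star denotes quantities computed for the standard Laplace density $e^{-|t|}/2$. Thus $N_0^*(h/s)$
has the distribution of the FET from $[0,h]$, starting at $0$, for Laplace jumps with location $0$
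and scale $s$. We omit the argument $h$ when no confusion can arise.
\end{notation}

We write $X\lst Y$, $X\lcx Y$ and $X\licx Y$ if $\E\phi(X)\le\E\phi(Y)$ for all nondecreasing, all
convex, and all nondecreasing convex functions $\phi$, respectively, whenever the expectations exist.

\section{Mean of the first exit time}\label{sec:mean}

Set $a_n=\PP(\tau>n)$ for $n\ge0$ and, for $n\ge1$,
\begin{equation}\label{coeffs}
p_n=\PP(\tau=n,S_n>h),\qquad q_n=\PP(\tau=n,S_n<0),\qquad r_n=\E[f(h-S_{n-1});\,\tau>n-1].
\end{equation}
Let $A,P,Q,R$ be the generating functions of these sequences, for instance
$A=A(z;h)=\sum_n a_nz^n$. Their values at $z=1$ are denoted by $a,p,q,r$. Then $a=\E\tau$,
$p=\PP(S_\tau>h)=1-q$ and $r\le f(0)a$. We define the \emph{effective length} of the interval as
\[
\ell=\ell(h)=2\,\E\tau(h)-2 .
\]

The first lemma does not use log-concavity. Identities of this kind are classical in the two-boundary
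problem \cite{Kemperman}, in radiative transfer and invariant imbedding \cite{Chandra,BW}, and in the
theory of two-sided CUSUM schemes \cite{NR,Yashchin}. We claim no novelty for it, but we include a
short proof.

\begin{lemma}\label{lem:id}
Let $f$ be a bounded even density. For $h\ge0$ and $0\le z\le1$,
\begin{align}
\E z^T&=1+(z-1)A^2=2AP,\label{idT}\\
\E z^{N_0}&=\frac{\E z^T}{2-\E z^T},\label{idN}\\
A(z;h)&=1+\int_0^hR(z;y)A(z;y)\,dy.\label{idA}
\end{align}
Moreover, with $\lambda(y)=r(y)/p(y)$,
\begin{equation}\label{means}
\frac1p=\E N_h=\ell+2,\qquad \E N_0=2\,\E T=\frac{(\ell+2)^2}{2},\qquad
\ell(h)=\int_0^h\lambda(y)\,dy .
\end{equation}
For standard Laplace jumps, $R^*=P^*$ and $\ell^*(h)=h$.
\end{lemma}

Hence $\ell$ is the length of the interval on which standard Laplace jumps have the same mean FET
from $0$.

\begin{thm}\label{thm:ell}
For a Lindley process with even log-concave jump density and for every $h>0$,
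\begin{equation}\label{ellbounds}
\frac h{\sigma_0}\ \le\ \ell(h)\ \le\ \frac h\sigma\Big(1-\frac{\sigma-\kappa}{h+2\sigma}\Big)\ \le\ \frac h\sigma .
\end{equation}
If $f$ is not a Laplace density, the first and the last inequality are strict.
\end{thm}

\begin{rem}
By \eqref{means}, the probability of crossing the interval satisfies
\[
\frac{\sigma}{h+2\sigma}\le \PP(S_\tau>h)\le\frac{\sigma_0}{h+2\sigma_0}.
\]
The lower bound holds for all $h$ and agrees with the asymptotic value $\sigma/h$ of \cite{KVB}.
\end{rem}

The upper bound on the mean extends to every starting point.

\begin{thm}\label{thm:x}
For a Lindley process with even log-concave jump density of variance $2\sigma^2$, for every $h>0$ and
every $x\in[0,h]$,
\begin{equation}\label{meanx}
\E N_x(h)\le\frac{(h+2\sigma)^2-x(x+2\sigma)}{2\sigma^2}.
\end{equation}
Equality holds for Laplace jumps. For every other such density the inequality is strict.
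\end{thm}

\section{Distribution of the first exit time}\label{sec:law}

The following is our main result.

\begin{thm}\label{thm:main}
For a Lindley process with even log-concave jump density, started at $0$, and for every $h>0$,
\begin{equation}\label{chain}
N_0^*(h/\sigma_0)\ \lst\ N_0(h)\ \lcx\ N_0^*(\ell(h))\ \lst\ N_0^*(h/\sigma).
\end{equation}
In particular
\begin{equation}\label{icx}
N_0(h)\ \licx\ N_0^*(h/\sigma).
\end{equation}
If $\E\phi(N_0(h))=\E\phi(N_0^*(h/\sigma))<\infty$ for one strictly increasing convex function $\phi$
and one $h>0$, then $f$ is a Laplace density. The relations \eqref{chain} and \eqref{icx} also hold
with $N_0$ replaced by $\tau$ or by $T$.
\end{thm}

\begin{rem}
The middle relation in \eqref{chain} involves no scale. Among all even log-concave densities and all
thresholds that give a prescribed value of $\E N_0$, Laplace jumps give the most dispersed FET.
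\end{rem}

For $t\ge0$ let $\xi_t\in(0,1]$ be the solution of $\xi t+2\arctan\xi=\pi/2$.

\begin{corollary}\label{cor}
Let $f$ be even and log-concave and let $h>0$.
\begin{itemize}
\item[(i)] With $b=\sqrt{2\,\E N_0}$,
\[
\Var N_0\le \frac{b^4}{6}+\frac{b^2}2-\frac{4b}3 .
\]
\item[(ii)] For $0\le\xi<\xi_{h/\sigma}$,
\[
\frac1{\cos(\xi h/\sigma_0+2\arctan\xi)}\le\E(1+\xi^2)^{N_0}\le\frac1{\cos(\xi h/\sigma+2\arctan\xi)} .
\]
\item[(iii)] For every $x\in[0,h]$,
\[
\frac1{1+\xi_{h/\sigma_0}^2}\le\limsup_{n\to\infty}\PP(N_x>n)^{1/n}\le\frac1{1+\xi_{h/\sigma}^2}.
\]
\end{itemize}
All these bounds are equalities for Laplace jumps.
\end{corollary}

\begin{rem}
For $x>0$ we prove the maximality of Laplace jumps for the mean and for the geometric rate of the
tail. We do not know whether \eqref{icx} extends to $x>0$.
\end{rem}

\section{Proofs of Theorems on the mean}\label{sec:proofmean}

\subsection{Proof of Lemma \ref{lem:id}}
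\begin{proof}
Almost surely the values $S_0,S_1,\dots$ are distinct. For fixed $k$, the walks
$(S_{k-j}-S_k)_{j\le k}$ and $(S_{k+j}-S_k)_{j\ge0}$ are independent, and both have jump density $f$,
because $f$ is even.

Split the path $S_0,\dots,S_n$ at the time $k$ of its minimum. The range is at most $h$ exactly when
the two walks above stay in $[0,h]$ for $k$ and $n-k$ steps. Hence $\PP(T>n)=\sum_ka_ka_{n-k}$, that
is,
\begin{equation}\label{tailT}
\sum_{n\ge0}\PP(T>n)z^n=A^2 .
\end{equation}
On the event $\{T=n,\ Z_n>0\}$ the first walk stays in $[0,h]$, and the second leaves it upwards at
its step $n-k$. This event therefore has probability $\sum_{k<n}a_kp_{n-k}$. By symmetry so has
$\{T=n,\ Z_n<0\}$. This proves \eqref{idT}.

The process $W^0$ follows $S$ before time $\tau$. It then exits if $S_\tau>h$, and restarts from $0$
if $S_\tau<0$. Thus $\E z^{N_0}=P/(1-Q)$. Since $P+Q=\E z^\tau=1+(z-1)A$, we get from \eqref{idT}
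\[
2A(1-Q)=2AP-2(z-1)A^2=2-\E z^T,
\]
and \eqref{idN} follows.

For $n\ge1$, split the event $\{\tau(h)>n\}$ according to the time $k\ge1$ and the value $y\in(0,h]$
of the maximum of $S_0,\dots,S_n$. Before time $k$ the walk must stay in $[0,y]$, and afterwards
$S_k-S_{k+j}$ must stay in $[0,y]$. Therefore
\[
a_n(h)=\sum_{k=1}^n\int_0^hr_k(y)\,a_{n-k}(y)\,dy,
\]
which is \eqref{idA}.

At $z=1$, \eqref{idT} and \eqref{tailT} give $1/p=2a=\ell+2$ and $\E T=a^2$. Differentiating
\eqref{idN} gives $\E N_0=2a^2$. By symmetry, the free walk started at $h$ leaves $[0,h]$ after a
mean time $a$, and does so downwards with probability $p$. Hence $\E N_h=a+p\,\E N_0=2a$. By
\eqref{idA}, $\ell(h)=\int_0^h2ra\,dy=\int_0^h\lambda\,dy$. Finally, the standard Laplace density
satisfies $f(t)=\PP(Z>t)$ for $t\ge0$, so $r_n^*=p_n^*$ and $\lambda^*=1$.
\end{proof}

\subsection{Consequences of log-concavity}

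Put
\[
F_1(t)=\PP(Z>t),\qquad F_2(t)=\E(Z-t)_+,\qquad F_3(t)=\tfrac12\E(Z-t)_+^2 .
\]
These are the successive tail integrals of $f$, so they are log-concave \cite{Prekopa}. Consequently
$f/F_1$, $F_1/F_2$ and $F_2/F_3$ are nondecreasing on $[0,c)$, and the law of $Z-t$ given $Z>t$ is
stochastically nonincreasing in $t$; compare \cite{BMP}. Since $F_1(0)=1/2$, $F_2(0)=m/2$ and
$F_3(0)=\sigma^2/2$,
\begin{equation}\label{ratios}
F_1\le\sigma_0f,\qquad F_2\le mF_1,\qquad F_3\le\kappa F_2\qquad\text{on }[0,\infty).
\end{equation}
Integrating the middle inequality gives $\kappa\le m$. Equality forces $F_2=mF_1=-mF_2'$ on
$[0,\infty)$, that is, a Laplace density. Using $\kappa m=\sigma^2$ and $m^2\le\E Z^2$, we obtain
\begin{equation}\label{kappa}
\kappa\le\sigma\le m\le\sqrt2\,\sigma,\qquad\text{and }\kappa<\sigma\text{ unless $f$ is a Laplace density.}
\end{equation}

Let
\[
m_+=\E[S_\tau-h\mid S_\tau>h],\qquad m_-=\E[-S_\tau\mid S_\tau<0]
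\]
be the mean overshoots of the free walk at the far end and at the near end of the interval. The next
lemma uses total positivity in the time variable, an idea due to Karlin \cite{Karlin}.

\begin{lemma}\label{lem:tp}
Assume \eqref{LC} and let $h>0$.
\begin{itemize}
\item[(a)] $r_kp_n\ge r_np_k$ for $1\le k\le n$.
\item[(b)] $m_+\le m_-$.
\item[(c)] If $g$ is a polynomial with nonnegative coefficients and $x\in[0,h]$, then
$\E g(W^x_{N_x})\le\E g(W^h_{N_h})$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a bounded Borel function $\Phi$ on $[0,h]^2$ \emph{admissible} if $\Phi(s,t)=-\Phi(t,s)$ and
$\Phi(s,t)\ge0$ for $s\le t$. For finite measures on $[0,h]$, write $\nu\llr\nu'$ if
$\iint\Phi(s,t)\,\nu(ds)\nu'(dt)\ge0$ for every admissible $\Phi$. This is the bivariate form of the
likelihood ratio order \cite{SY}. Clearly $\delta_0\llr\nu$ and $\nu\llr\delta_h$ for every $\nu$.

Let $K$ be the transition kernel either of the free walk killed outside $[0,h]$, or of the Lindley
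process killed above $h$. In both cases $K(s,\cdot)$ is the image of $f(u-s)\mathbf 1_I(u)\,du$ under
$u\mapsto u_+$, where $I=[0,h]$ or $I=(-\infty,h]$. For admissible $\Phi$,
\[
\iint\Phi(u,v)K(s,du)K(t,dv)=\iint_{u<v,\ u,v\in I}\Phi(u_+,v_+)\big[f(u-s)f(v-t)-f(v-s)f(u-t)\big]\,du\,dv .
\]
The bracket is antisymmetric in $(s,t)$, and by log-concavity it is nonnegative for $s\le t$. So the
left side is again admissible, and $K$ preserves $\llr$. It follows that for every $\nu$ and all
$k\le n$,
\begin{equation}\label{lr}
\delta_0K^k\llr\nu K^n,\qquad \nu K^n\llr\delta_hK^k .
\end{equation}

(a) Take the free walk and $\Phi(s,t)=f(h-s)F_1(h-t)-f(h-t)F_1(h-s)$. This function is admissible
because $f/F_1$ is nondecreasing. The relation $\delta_0K^{k-1}\llr\delta_0K^{n-1}$ gives the claim.

(b) Take the free walk again. By \eqref{lr}, $\delta_0K^k\llr\delta_hK^n$ for \emph{all} $k$ and $n$:
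use the first relation if $k\le n$, and the second otherwise. Summing over both indices,
\[
\sum_k\delta_0K^k\ \llr\ \sum_n\delta_hK^n .
\]
The integrals of $F_1(h-\cdot)$ and $F_2(h-\cdot)$ are $p$ and $pm_+$ for the first measure. By
symmetry they are $q$ and $qm_-$ for the second. The admissible function
$F_1(h-s)F_2(h-t)-F_1(h-t)F_2(h-s)$ then gives $pq\,m_-\ge pq\,m_+$.

(c) Now let $K$ be the Lindley kernel, and let $G(s)=\E[g(s+Z);\,s+Z>h]$. The function
$F_1(h-s)G(t)-F_1(h-t)G(s)$ is admissible, because the overshoot is stochastically larger when the
jump starts closer to $h$. For $n\ge1$ put
\[
c_n=\E[g(W_n^h)\mid N_h=n].
\]
The conditioning event has positive probability, since $n-1$ small negative jumps can be followed by
a larger positive one. The second relation in \eqref{lr} with $\nu=\delta_h$ shows that $c_n$ is
nonincreasing. With $\nu=\delta_x$ and equal powers of $K$, it gives
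$\E[g(W^x_n);\,N_x=n]\le c_n\PP(N_x=n)$. Since $N_x\ge N_h$ pathwise,
\[
\E g(W^x_{N_x})\le\E c_{N_x}\le\E c_{N_h}=\E g(W^h_{N_h}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ell}}
\begin{proof}
\textbf{Lower bound.} We have $p_n=\E[F_1(h-S_{n-1});\,\tau>n-1]$, so \eqref{ratios} gives
\begin{equation}\label{rp}
r_n\ge p_n/\sigma_0,\qquad n\ge1.
\end{equation}
Hence $\lambda\ge1/\sigma_0$, and $\ell(h)\ge h/\sigma_0$ by \eqref{means}.

If equality holds, then $r_1(y)=p_1(y)/\sigma_0$ for almost every $y\in(0,h)$. This says that
$f=F_1/\sigma_0$ there, so $f(y)=e^{-y/\sigma_0}/(2\sigma_0)$ on $(0,h)$. By log-concavity $f$ lies
below this Laplace density everywhere. Both have integral one, so they coincide.

\medskip
\textbf{Upper bound.} By scaling assume $\sigma=1$. Conditioning on the position before the last
jump and using \eqref{ratios}, we get $m_\pm\le m$ and
\[
\E[(S_\tau-h)^2\mid S_\tau>h]\le2\kappa m_+,\qquad \E[S_\tau^2\mid S_\tau<0]\le2\kappa m_- .
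\]
Wald's first identity $\E S_\tau=0$ reads
\begin{equation}\label{wald}
p\,(h+m_+)=q\,m_- .
\end{equation}
Together with Lemma \ref{lem:tp}(b) it gives
\begin{equation}\label{first}
\ell+2=\frac1p=1+\frac{h+m_+}{m_-}\le2+\frac h{m_+}.
\end{equation}
Wald's second identity gives $\E S_\tau^2=2a=1/p$. Therefore
\[
\frac1p\le p\,(h^2+2hm_++2\kappa m_+)+2\kappa\,q\,m_- ,
\]
and by \eqref{wald}
\begin{equation}\label{second}
(\ell+2)^2\le(h+2m_+)(h+2\kappa).
\end{equation}

We use \eqref{first} when $m_+$ is large and \eqref{second} when it is small. Put
$\varepsilon=1-\kappa\in[0,1)$ and $d=h+2$. If $m_+\ge d/(d-\varepsilon)$, then \eqref{first} gives
$\ell\le h-\varepsilon h/d$. Otherwise \eqref{second} gives
\[
(\ell+2)^2\le\Big(d+\frac{2\varepsilon}{d-\varepsilon}\Big)(d-2\varepsilon)
\le d^2-2\varepsilon d+2\varepsilon\le d^2-2\varepsilon h\le\Big(d-\frac{\varepsilon h}d\Big)^2 .
\]
In both cases
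\begin{equation}\label{gain}
\ell\le h-\frac{\varepsilon h}{h+2},
\end{equation}
which is the middle inequality in \eqref{ellbounds}. The last inequality and its strictness follow
from \eqref{kappa}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:x}}
\begin{proof}
Again let $\sigma=1$ and $\varepsilon=1-\kappa=(m-1)/m$. Denote the right side of \eqref{meanx} by
$u(x)$, so that $u(h)=h+2$. Put
\[
v(y)=\frac{y^2}2+\kappa y,\qquad J=\kappa F_2-F_3 .
\]
By \eqref{ratios}, $J\ge0$ on $[0,\infty)$. By the symmetry of $Z$, for $y\ge0$,
\[
\E(y+Z)_+=y+F_2(y),\qquad \tfrac12\E(y+Z)_+^2=\tfrac12y^2+1-F_3(y).
\]
Thus $\E v((y+Z)_+)=v(y)+1+J(y)$, and optional stopping gives
\begin{equation}\label{dynkin}
\E N_x=\E v(W^x_{N_x})-v(x)-\E\sum_{n=0}^{N_x-1}J(W^x_n).
\end{equation}
The passage to the limit is justified because the process stays in $[0,h]$ before $N_x$, and
$\E v(W^x_{N_x})\le\E N_x\cdot\E v(h+|Z|)<\infty$. For Laplace jumps $\kappa=1$, $J=0$ and the
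overshoot is standard exponential, so \eqref{dynkin} gives $\E N_x=u(x)$.

In general, subtract from \eqref{dynkin} the same identity at $x=h$. Lemma \ref{lem:tp}(c), together
with $J\ge0$ and $N_h\le N_x$, yields
\begin{equation}\label{diff}
\E N_x-\E N_h\le v(h)-v(x)+D,\qquad D=\E\sum_{n=0}^{N_h-1}\big[J(W_n^h)-J(W^x_n)\big].
\end{equation}
We now compute $D$. By \eqref{Skorokhod},
\[
J(W^h_n)-J(W^x_n)=\int_x^hJ'(y+S_n)\,\mathbf 1\Big\{\min_{0\le k\le n}S_k\ge-y\Big\}\,dy .
\]
When the indicator equals one, $W^h_k=h+S_k$ for $k\le n$. The condition $n<N_h$ then means that
$S_k\le0$ for $k\le n$. Together, the two conditions say that $-S$ stays in $[0,y]$ up to time $n$.
Since $J'=F_2-\kappa F_1$ is bounded on $[0,\infty)$, Fubini's theorem and symmetry give
\[
D=\int_x^h\sum_{n\ge0}\E[J'(y-S_n);\,\tau(y)>n]\,dy=\int_x^hp(y)\big(m_+(y)-\kappa\big)\,dy .
\]

Applying \eqref{wald} to the interval $[0,y]$, we have
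$p=m_-/(y+m_++m_-)\le m/(y+m_++m)$. If $m_+\ge\kappa$, then, using $m_+\le m$,
\[
p\,(m_+-\kappa)\le m\,\frac{m_+-\kappa}{y+m_++m}\le\frac{m(m-\kappa)}{y+2m}
=\varepsilon\,\frac{m(m+1)}{y+2m}.
\]
If $m_+<\kappa$, the resulting bound holds trivially. We insert it in \eqref{diff} and use
\[
v(h)-v(x)=u(x)-u(h)-\varepsilon(h-x),\qquad \E N_h=\ell+2,
\]
and \eqref{gain}. This gives
\begin{equation}\label{last}
\E N_x-u(x)\le\varepsilon\left[-\frac h{h+2}+\int_x^h\frac{m^2-m-y}{y+2m}\,dy\right].
\end{equation}
By \eqref{kappa}, $1\le m\le\sqrt2$, so $m^2-m<1$. For $y>0$ the integrand is therefore at most
$(1-y)_+/(y+2)$, which is strictly less than $2/(y+2)^2$. Since
$\int_0^h2(y+2)^{-2}dy=h/(h+2)$, the bracket in \eqref{last} is strictly negative. By \eqref{kappa},
$\varepsilon>0$ unless $f$ is a Laplace density, and the theorem follows.
\end{proof}

\section{Proofs of Theorems on the distribution}\label{sec:prooflaw}

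\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Write $U\succeq0$ if the power series $U(z)$ has nonnegative coefficients. This property is preserved
by sums and products and, by Tonelli's theorem, by integration over a parameter. A random variable
$X$ with values in $\{0,1,\dots\}$ and finite mean satisfies
\[
\frac{\E z^X-1-(z-1)\E X}{(z-1)^2}=\sum_{k\ge0}\E(X-k-1)_+\,z^k,\qquad0\le z<1 .
\]
Hence, for two such variables with equal means,
\begin{equation}\label{criterion}
X\lcx Y\quad\Longleftrightarrow\quad\frac{\E z^Y-\E z^X}{(z-1)^2}\succeq0 .
\end{equation}

\medskip
\textbf{Step 1: a comparison formula.} Since $R^*=P^*$, \eqref{idT} and \eqref{idA} give a closed
Riccati equation for Laplace jumps:
\begin{equation}\label{riccati}
\partial_tA^*(z;t)=\tfrac12\big(1+(z-1)A^*(z;t)^2\big),\qquad A^*(z;0)=1 .
\end{equation}
Let $\gamma\ge0$ be bounded and measurable on $[0,h]$. Put $\Gamma(y)=\int_0^y\gamma(s)\,ds$ and
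$B(z;y)=A^*(z;\Gamma(y))$. For fixed $z\in[0,1)$, both $A$ and $B$ are Lipschitz in $y\in[0,h]$ and
equal $1$ at $y=0$. By \eqref{idA}, \eqref{riccati} and \eqref{idT}, for almost every $y$,
\begin{align*}
\partial_y(B-A)&=\frac\gamma2\big(1+(z-1)B^2\big)-RA\\
&=\frac\gamma2(z-1)(B+A)(B-A)+(\gamma P-R)A .
\end{align*}
The coefficient of $B-A$ has a probabilistic form. Since $(z-1)A=\E z^\tau-1$, and likewise for $B$,
\[
\tfrac12(z-1)(B+A)=H-1,\qquad H(z;y)=\tfrac12\big(\E z^{\tau(y)}+\E z^{\tau^*(\Gamma(y))}\big).
\]
Solving the linear equation for $B-A$, we find
\begin{equation}\label{duhamel}
A^*(z;\Gamma(h))-A(z;h)=\int_0^hM(z;y)\,A(z;y)\,\big(\gamma(y)P(z;y)-R(z;y)\big)\,dy,
\end{equation}
where
\[
M(z;y)=\exp\Big\{\int_y^h\gamma(s)\big(H(z;s)-1\big)\,ds\Big\}.
\]
As $H$ is a probability generating function, $M$ is the generating function of a compound Poisson
distribution. In particular $M\succeq0$.

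\medskip
\textbf{Step 2: the stochastic lower bound.} Take $\gamma=1/\sigma_0$. By \eqref{rp},
$R-\gamma P\succeq0$, so \eqref{duhamel} gives $A(z;h)-A^*(z;h/\sigma_0)\succeq0$. This means that
$\tau^*(h/\sigma_0)\lst\tau(h)$. Multiplying by the sum of the two series and using \eqref{tailT}, we
get $T^*(h/\sigma_0)\lst T(h)$. By \eqref{idN},
\[
\E z^{N_0}=\sum_{j\ge1}2^{-j}(\E z^T)^j,
\]
so $N_0$ is distributed as a geometric sum of independent copies of $T$. The weights $2^{-j}$ do not
depend on $f$. Hence $N^*_0(h/\sigma_0)\lst N_0(h)$.

\medskip
\textbf{Step 3: the convex order.} Take $\gamma=\lambda=r/p=2ra$, which is bounded on $[0,h]$. Then
$\Gamma=\ell$. The series $\lambda P-R$ vanishes at $z=1$, and so
\[
\frac{\lambda P-R}{z-1}=\sum_{k\ge0}z^k\sum_{n>k}(\lambda p_n-r_n)
=\frac1p\sum_{k\ge0}z^k\sum_{1\le j\le k<n}(r_jp_n-r_np_j).
\]
In the last equality the terms with both $j>k$ and $n>k$ have cancelled. By Lemma \ref{lem:tp}(a),
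all the remaining terms are nonnegative. Dividing \eqref{duhamel} by $z-1$, we obtain
\begin{equation}\label{cxtau}
\frac{\E z^{\tau^*(\ell)}-\E z^{\tau(h)}}{(z-1)^2}=\frac{A^*(z;\ell)-A(z;h)}{z-1}\succeq0 .
\end{equation}
Let $\Theta=\E z^{T(h)}$ and $\Theta^*=\E z^{T^*(\ell)}$. By \eqref{idT},
\begin{equation}\label{cxT}
\frac{\Theta^*-\Theta}{(z-1)^2}=\big(A^*(z;\ell)+A(z;h)\big)\,\frac{A^*(z;\ell)-A(z;h)}{z-1}\succeq0 .
\end{equation}
By \eqref{idN},
\begin{equation}\label{cxN}
\frac{\E z^{N_0^*(\ell)}-\E z^{N_0(h)}}{(z-1)^2}
=\frac2{(2-\Theta)(2-\Theta^*)}\cdot\frac{\Theta^*-\Theta}{(z-1)^2}\succeq0 .
\end{equation}
By Lemma \ref{lem:id}, the two variables in each of \eqref{cxtau}, \eqref{cxT} and \eqref{cxN} have
equal means. So \eqref{criterion} gives the convex order for $\tau$, $T$ and $N_0$.

\medskip
\textbf{Step 4: conclusion.} Theorem \ref{thm:ell} gives $\ell\le h/\sigma$. The last relation in
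\eqref{chain}, and its versions for $\tau$ and $T$, follow from monotonicity in the length of the
interval.

If $f$ is not a Laplace density, then $\ell<h/\sigma$. In that case $N_0^*(\ell)\le N_0^*(h/\sigma)$
pathwise, and the two means differ. For a strictly increasing convex $\phi$ with
$\E\phi(N_0^*(h/\sigma))<\infty$ we therefore have
\[
\E\phi(N_0(h))\le\E\phi(N_0^*(\ell))<\E\phi(N_0^*(h/\sigma)).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Let $0<z<1$ and $\eta=\sqrt{1-z}$. The solution of \eqref{riccati} is
$\eta A^*=\tanh(\eta t/2+\artanh\eta)$. By \eqref{idT} and \eqref{idN},
\[
\E z^{N_0^*(t)}=\frac1{\cosh(\eta t+2\artanh\eta)}=\frac{z}{(2-z)\cosh\eta t+2\eta\sinh\eta t}.
\]
The last expression is meromorphic in $z$ and has no pole in $[0,1]$. At $z=1+\xi^2$ it equals
\begin{equation}\label{sec}
\frac1{\cos(\xi t+2\arctan\xi)} .
\end{equation}
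Its first positive pole is thus $1+\xi_t^2$. By Pringsheim's theorem this is the radius of
convergence of $\E z^{N_0^*(t)}$, and \eqref{sec} equals $\E(1+\xi^2)^{N_0^*(t)}$ for
$0\le\xi<\xi_t$. Part (ii) now follows from \eqref{chain}.

Since $n\mapsto z^n$ is increasing and convex for every $z>1$, \eqref{chain} also compares the radii
of convergence. This gives (iii) for $x=0$. The upper limit in (iii) does not depend on $x$: we have
$N_x\le N_0$, and from any $x$ the process reaches $0$ before exiting with positive probability.

Finally take $t=\ell$, so that $b=\ell+2$. Expanding \eqref{sec} in powers of $z-1=\xi^2$ gives
\[
1+\frac{b^2}2(z-1)+\Big(\frac{5b^4}{24}-\frac{2b}3\Big)(z-1)^2+\cdots .
\]
Hence $\Var N_0^*(\ell)=b^4/6+b^2/2-4b/3$, and (i) follows from the convex order in \eqref{chain}.
For Laplace jumps $h/\sigma_0=\ell=h/\sigma$, so all the bounds are attained.
\end{proof}

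\section{Sensitivity to the assumptions}\label{sec:sens}

We first illustrate the size of the bounds. For standard Gaussian jumps, Theorem \ref{thm:x} gives
$\E N_0<(h+\sqrt2)^2$ for all $h>0$, while Siegmund's approximation \cite{Siegmund} is
$(h+1.166)^2$. For jumps uniform on $(-1,1)$ and $h=1$ we have $a_n=2^{-n}$, and Lemma \ref{lem:id}
gives $\E N_0=8$ and $\Var N_0=40$. Theorem \ref{thm:ell} places the mean between $4.5$ and $9.9$,
and Corollary \ref{cor}(i) bounds the variance by $136/3$. In this example $\PP(N_0=1)=0$, whereas
Laplace jumps can exit at the first step. So the order in \eqref{icx} cannot be improved to $\lst$.

Symmetry cannot be replaced by zero mean. Let $Z+1$ be standard exponential, so that $Z$ is centred
and log-concave. The process stays at $0$ until the first positive jump, and therefore
$\E N_0\ge1/\PP(Z>0)=e$. On the other hand, the right side of \eqref{meanx} tends to $2$ as $h\to0$.

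Log-concavity cannot be replaced by unimodality. Let $f$ be a proper mixture of two centred Laplace
densities with different scales, normalized so that $\sigma=1$. Then $F_2$ and $F_3$ are log-convex on
$[0,\infty)$, and the last two inequalities in \eqref{ratios} are reversed. It follows that
$m_+\ge m$ and that \eqref{second} is reversed. Since $m\kappa=1$ and $m<1$,
\[
2\,\E N_0=(\ell+2)^2\ge(h+2m)(h+2\kappa)>(h+2)^2\qquad\text{for every }h>0 .
\]

Lastly, the formulae of \cite{LSZ} allow any location parameter $\mu$. The value $\mu=0$ is the only
one at which Laplace jumps maximize the mean FET for all $h$.

\begin{prop}
Let $\mu\ne0$ and $\sigma>0$. There are $h>0$ and a variable $X$, with even log-concave density and
variance $2\sigma^2$, such that $\E N_0(h)$ is strictly larger for jumps $\mu+X$ than for Laplace
jumps with location $\mu$ and scale $\sigma$.
\end{prop}

\begin{proof}
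Assume $\sigma=1$.

\textbf{Case $\mu>0$.} For both jump distributions, $\E N_0(h)$ decreases to $1/\PP(Z>0)$ as
$h\downarrow0$. It is therefore enough to find $X$ with $2\PP(X>\mu)>e^{-\mu}$. We use a truncated
Laplace density, as in the tail problems of \cite{GZ}. Condition a standard Laplace variable to lie in
$(-k,k)$, and multiply it by the constant $s_k$ that restores the variance $2$. As $k\to\infty$,
$s_k=1+(\frac14+o(1))k^2e^{-k}$. Hence, for large $k$,
\[
2\PP(X>\mu)=\frac{e^{-\mu/s_k}-e^{-k}}{1-e^{-k}}
=e^{-\mu}\Big(1+\big(\tfrac\mu4+o(1)\big)k^2e^{-k}\Big)>e^{-\mu}.
\]

\textbf{Case $\mu<0$.} Restarting the process at $0$ gives $\E N_0=\E\tau/p$, with no need for
symmetry. Let $X$ be Gaussian. Then $e^{|\mu|S_n}$ is a martingale, so $p\le e^{-|\mu|h}$ and
$\E N_0\ge e^{|\mu|h}$.

For Laplace jumps, $e^{\theta S_n}$ is a martingale when $\theta\in(0,1)$ solves
$|\mu|\theta=-\log(1-\theta^2)$. The right side exceeds $\theta^2$, so $\theta<|\mu|$. Let $\tau_-$ be
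the first time that $S$ is negative. It has finite mean, and $\beta=\E e^{\theta S_{\tau_-}}<1$. The
overshoot over $h$ is standard exponential, so optional stopping gives
\[
1=\E e^{\theta S_\tau}\le\frac{p\,e^{\theta h}}{1-\theta}+\beta .
\]
Hence $\E N_0\le\E\tau_-/p=O(e^{\theta h})$, which is smaller than $e^{|\mu|h}$ for large $h$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} T. Antal and S. Redner. Escape of a uniform random walk from an interval.
\emph{J. Stat. Phys.} 123 (2006), 1129--1144.

\bibitem{BMP} R. E. Barlow, A. W. Marshall and F. Proschan. Properties of probability distributions
with monotone hazard rate. \emph{Ann. Math. Statist.} 34 (1963), 375--389.

\bibitem{BP} R. E. Barlow and F. Proschan. Comparison of replacement policies, and renewal theory
implications. \emph{Ann. Math. Statist.} 35 (1964), 577--589.

\bibitem{BW} R. Bellman and G. M. Wing. \emph{An Introduction to Invariant Imbedding}. Wiley, 1975.

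\bibitem{Chandra} S. Chandrasekhar. \emph{Radiative Transfer}. Clarendon Press, 1950.

\bibitem{Gan} F. F. Gan. Exact run length distributions for one-sided exponential CUSUM schemes.
\emph{Statist. Sinica} 2 (1992), 297--312.

\bibitem{GZ} B. Grechuk and M. Zabarankin. Sharp Chebyshev inequalities for log-concave densities and
distribution functions. arXiv:2612.03524, 2026.

\bibitem{Karlin} S. Karlin. Total positivity, absorption probabilities and applications.
\emph{Trans. Amer. Math. Soc.} 111 (1964), 33--107.

\bibitem{Kemperman} J. H. B. Kemperman. A Wiener--Hopf type method for a general random walk with a
two-sided boundary. \emph{Ann. Math. Statist.} 34 (1963), 1168--1193.

\bibitem{KVB} J. Klinger, R. Voituriez and O. B\'enichou. Splitting probabilities of jump processes.
arXiv:2201.13179, 2022.

\bibitem{Lindley} D. V. Lindley. The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.} 48 (1952), 277--289.

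\bibitem{Lorden} G. Lorden. On excess over the boundary. \emph{Ann. Math. Statist.} 41 (1970),
520--527.

\bibitem{LSZ} E. Lucrezia, L. Sacerdote and C. Zucca. Some exact results on Lindley process with
Laplace jumps. arXiv:2310.11879, 2023.

\bibitem{MRTT} J. Melbourne, M. Roysdon, C. Tang and T. Tkocz. From simplex slicing to sharp reverse
H\"older inequalities. arXiv:2505.00944, 2025.

\bibitem{MS} A. M\"uller and D. Stoyan. \emph{Comparison Methods for Stochastic Models and Risks}.
Wiley, 2002.

\bibitem{NR} J. Nadler and N. B. Robbins. Some characteristics of Page's two-sided procedure for
detecting a change in a location parameter. \emph{Ann. Math. Statist.} 42 (1971), 538--551.

\bibitem{Page} E. S. Page. Continuous inspection schemes. \emph{Biometrika} 41 (1954), 100--115.

\bibitem{Pinelis} I. Pinelis. Exact bounds on the distribution function of isotropic log-concave
distributions. arXiv:2610.10289, 2026.

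\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)} 34 (1973), 335--343.

\bibitem{Ross} S. M. Ross. \emph{Stochastic Processes}, 2nd edition. Wiley, 1996.

\bibitem{SY} J. G. Shanthikumar and D. D. Yao. Bivariate characterization of some stochastic order
relations. \emph{Adv. in Appl. Probab.} 23 (1991), 642--659.

\bibitem{Siegmund} D. Siegmund. \emph{Sequential Analysis: Tests and Confidence Intervals}.
Springer, 1985.

\bibitem{Yashchin} E. Yashchin. On a unified approach to the analysis of two-sided cumulative sum
control schemes with headstarts. \emph{Adv. in Appl. Probab.} 17 (1985), 562--593.

\end{thebibliography}

\end{document}
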